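# Accuracy of Near-Optimal Classifiers Extrapolates from $k$ to $k\log k$ Classes: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Recognition and retrieval systems are usually evaluated on far fewer classes than they face in deployment. Several methods extrapolate accuracy from a pilot of $k$ random classes to $N\ge k$ classes, but it has been unknown when any method can succeed without a model for the scores. We determine the minimax error of this problem up to logarithmic factors. Suppose that the classifier scores each class separately and is within $\Delta$ of the Bayes accuracy on tasks with at most $N$ classes. Then the error is $\Delta+k^{-\min\{1/2,\,k/N\}}$, with no assumption on dimension or smoothness. In particular, (i) consistent extrapolation is possible exactly when $\Delta\to0$ and $N=o(k\log k)$, and (ii) for unrestricted classifiers, a constant guess is asymptotically minimax once $N/k\to\infty$. Our estimators use only comparisons between scores. Their analysis rests on an integral representation of rank statistics by prediction set sizes, and on a bound showing that a nearly optimal classifier has few hub classes.

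## 1 Introduction

Many classifiers identify an input among a large pool of candidates, as in face recognition (Kemelmacher-Shlizerman et al., 2016) and brain decoding (Kay et al., 2008). Each new class is costly to collect, so these systems are tested on a small pilot. Accuracy falls as classes are added, and the pilot accuracy overstates the deployed accuracy.

Zheng et al. (2016, 2018) formalized the resulting question as *performance extrapolation*: given $k$ classes drawn from a population, can we predict the expected accuracy on $N$ classes from the same population? They gave an unbiased estimator for $N\le k$. For $N>k$, existing approaches use kernel smoothing, basis regression, neural networks, or parametric scaling laws (Kay et al., 2008; Zheng et al., 2018; Slavutsky and Benjamini, 2021; Rocher et al., 2025).

These approaches are supported by experiments or by assumptions on the score distribution. They leave open how far a pilot can be extrapolated, and for which classifiers. The answer is known for noiseless inputs, where the problem reduces to predicting unseen species (Orlitsky et al., 2016). Noise introduces a new obstacle. A single *hub* class can attract the inputs of many other classes, and the pilot can miss it. We show that the damage from hubs is governed by the classifier's excess error.

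We make three contributions: (i) we bound the variance of rank statistics of the Bayes classifier in any dimension, which gives extrapolation error $O(k^{-k/N})$ for $N\ge2k$; (ii) we construct a trimmed estimator that, for every score function, lies approximately between the classifier's accuracy and the Bayes accuracy on $N$ classes; and (iii) we determine the minimax error at every level of excess error, up to logarithmic factors. As a consequence, predicting the accuracy of a nearly optimal classifier to within a slowly vanishing $\varepsilon$ takes $(1+o(1))N\log(1/\varepsilon)/\log N$ pilot classes.

## 2 Preliminaries

We work in the framework of Zheng et al. (2018). Logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences.

**Randomized classification.** A *model* consists of a distribution $\pi$ over classes $y\in\mathcal Y$, an input distribution $P_y$ on $\mathcal X$ for each class, and a measurable score $s(x,y)$. The description $y$ includes whatever the classifier stores for the class, such as a template or a training sample. It also includes an independent uniform tag, which breaks ties between scores.

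An $M$-class task draws $Y_1,\dots,Y_M$ i.i.d. from $\pi$, a uniform index $I$, and an input $X\sim P_{Y_I}$. The classifier returns the index with the highest score. Its accuracy $A_M$ is the probability that it returns $I$.

For a labeled input $z=(x,y)$, we say that $y'$ *beats* $z$ if $y'$ is ranked above $y$ at $x$. Let $W(z,y')$ be the indicator of this event, and let
$$U(z)=\int W(z,y')\,\pi(dy').$$
Throughout, $Z=(X,Y)$ is a fresh labeled input with $Y\sim\pi$ and $X\sim P_Y$. Given $Z$, the competing classes beat it independently, which gives the following identity.

**Proposition 1** (Moment identity; Zheng et al., 2018). *For every $M\ge2$, we have $A_M=\mathbb E[(1-U(Z))^{M-1}]$.*

**Excess error.** The Bayes accuracy $A_M^*$ is the supremum of the success probability over all rules based on $(X,Y_1,\dots,Y_M)$. The excess error is $\Delta_M=A_M^*-A_M$. Let $\mathcal P(N,\Delta)$ contain the models with $\Delta_M\le\Delta$ for all $2\le M\le N$. Every model belongs to $\mathcal P(N,1)$.

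A model has a *likelihood classifier* if each $P_y$ has a density $p(\cdot\mid y)$ with respect to a common $\sigma$-finite measure $\mu$, and $s(x,\cdot)$ orders the classes as $p(x\mid\cdot)$ does. Such a classifier has $\Delta_M=0$ for all $M$.

*Example.* In a *noiseless model*, a class is an integer with a tag, its input equals that integer, and the score indicates equality. This is a likelihood classifier. It recognizes one class for each distinct integer in the task, so
$$A_N=\frac1N\sum_y\bigl(1-(1-\pi_y)^N\bigr).\tag{1}$$

**Accuracy extrapolation.** The pilot consists of i.i.d. copies $Z_i=(X_i,Y_i)$ of $Z$, for $i=1,\dots,k$ with $k\ge3$. We study
$$\mathcal R(k,N,\Delta)=\inf_{\hat A}\ \sup_{\mathcal P(N,\Delta)}\ \mathbb E|\hat A-A_N|,$$
and we write $\gamma=\min\{1/2,\,k/N\}$. Our upper bounds use only the comparisons $W(Z_i,Y_j)$. Our lower bounds hold even if the estimator knows $s$ and every $P_y$, so that only $\pi$ is unknown. They therefore also apply with any number of test inputs per class.

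## 3 Rank Estimators and the Extrapolation Horizon

We first treat likelihood classifiers and then arbitrary scores. We close with lower bounds and the minimax rate. Appendix A contains the proofs.

### 3.1 Rank estimators for likelihood classifiers

Among $n$ independent classes, the number that beat $z$ has law $\mathrm{Bin}(n,U(z))$. We seek a function of this count whose mean is close to $(1-U(z))^{N-1}$. For $g:\{0,\dots,n\}\to\mathbb R$, define the bias
$$b(g)=\sup_{u\in[0,1]}\bigl|\mathbb E\,g(\mathrm{Bin}(n,u))-(1-u)^{N-1}\bigr|.$$

**Definition 1** (Extrapolation weights). *For $n,N\ge2$ and $\delta\in[1/n,1]$, let $g_{n,N,\delta}$ be a minimizer of $b(g)+\delta\|g\|_\infty$.*

**Proposition 2** (Bias and size of the weights). *The weights $g=g_{n,N,\delta}$ satisfy*
$$b(g)+\delta\|g\|_\infty\le C\,\delta^{\min\{1,\,2n/N\}}.$$
*Weights with this guarantee can be found by a linear program of size polynomial in $n$ and $N$.*

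Let $R_i=\sum_{j\ne i}W(Z_i,Y_j)$. The *rank estimator* with weights $g$ is
$$\hat A_g=\frac1k\sum_{i=1}^k g(R_i).$$
Its bias is at most $b(g)$, with $n=k-1$. The difficulty is its variance: the ranks share the same competitors, so one class may move all of them. For likelihood classifiers, we control this dependence by passing from ranks to prediction sets.

**Theorem 1** (Integral representation of rank statistics). *Consider a likelihood classifier and any $g:\{0,\dots,k-1\}\to\mathbb R$. Define the prediction sets $\Gamma_\lambda(x)=\{i:p(x\mid Y_i)\ge\lambda\}$, and let $G(j)=\sum_{r<j}g(r)$. Then,*
$$\mathbb E[\hat A_g\mid Y_1,\dots,Y_k]=\frac1k\int_0^\infty\!\!\int G\bigl(|\Gamma_\lambda(x)|\bigr)\,\mu(dx)\,d\lambda.\tag{2}$$
*Consequently, $\mathrm{Var}(\hat A_g)\le2\|g\|_\infty^2/k$.*

The pairs $(x,\lambda)$ at which a given class belongs to $\Gamma_\lambda(x)$ have total measure one. Each class therefore has bounded influence on (2), however strongly the classes overlap.

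**Corollary 1** (Extrapolation for likelihood classifiers). *Let $N\ge2$ and $g=g_{k-1,N,k^{-1/2}}$. Every likelihood classifier satisfies*
$$\mathbb E|\hat A_g-A_N|\le Ck^{-\gamma}.$$

### 3.2 Trimmed estimators for arbitrary scores

Under an arbitrary score, one class can beat a constant fraction of all inputs. However, a class that causes many errors is worth sacrificing, since a rule that never predicts it loses only that class's own inputs. This observation bounds the mass of hubs by the excess error.

**Proposition 3** (Excess error controls hubs). *For an integer $a\ge1$, let*
$$h_a(y)=\mathbb E\bigl[W(Z,y)\,\mathbf 1\{U(Z)\le 1/(2a)\}\bigr].$$
*Every model satisfies $\pi\{y:h_a(y)>4/a\}\le\Delta_{a+1}$.*

The function $h_a$ counts only inputs that few classes beat. Our estimator therefore screens out the other inputs, removes hubs, and then applies the extrapolation weights.

**Definition 2** (Trimmed rank estimator). *Let $\ell=\lceil\log k\rceil$ and fix an integer $H\ge700\ell$. If $H\ell^3>k$, set $\tilde A_H=1/2$. Otherwise, split the pilot into blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of size $m=\lfloor k/\ell\rfloor$ and a block $\mathcal I_4$ of size $n=k-3m$. Define the screen and the hub set by*
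$$\phi(z)=\mathbf 1\Bigl\{\sum_{j\in\mathcal I_1}W(z,Y_j)\le\ell\Bigr\},\qquad B=\Bigl\{y:\sum_{i\in\mathcal I_2}\phi(Z_i)W(Z_i,y)\ge H\Bigr\}.$$
*With $\delta=(H\ell^3/k)^{1/2}$ and $g=g_{n,N,\delta}$, set*
$$\tilde A_H=\frac1m\sum_{i\in\mathcal I_3}\phi(Z_i)\;g\Bigl(\sum_{j\in\mathcal I_4}\mathbf 1\{Y_j\notin B\}\,W(Z_i,Y_j)\Bigr).$$

**Theorem 2** (Two-sided bound for arbitrary scores). *Let $N\ge k$ and $\varepsilon_H=(H\ell^3/k)^\gamma$. Every model satisfies*
$$\mathbb E(A_N-\tilde A_H)_+\le C\varepsilon_H,\qquad \mathbb E(\tilde A_H-A_N^*)_+\le C\varepsilon_H+\min\Bigl\{\max_{2\le M\le k}\Delta_M,\ \frac{2\ell}{H}\Bigr\}.$$

The threshold $H$ trades the variance against the mass of removed classes. Two choices are useful.

**Corollary 2** (Extrapolation for arbitrary scores). *Let $N\ge k$.*

*(i) With $H=700\ell$, every model in $\mathcal P(N,\Delta)$ satisfies*
$$\mathbb E|\tilde A_H-A_N|\le2\Delta+C(\ell^4/k)^\gamma.$$

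*(ii) With $\eta=(\ell^4/k)^{\gamma/(1+\gamma)}$ and $H=700\ell\lceil1/\eta\rceil$, the expected distance from $\tilde A_H$ to the interval $[A_N,A_N^*]$ is at most $C\eta$ in every model.*

Neither choice depends on $\Delta$. Part (ii) needs no assumption on the score. When $N=o(k\log k)$, a low estimate shows that the classifier will do poorly on $N$ classes, and a high estimate shows that some classifier will do well, both up to vanishing error.

### 3.3 Lower bounds and the minimax rate

Both terms in Corollary 2(i) are necessary. The first comes from hubs that are too rare to appear in the pilot.

**Theorem 3** (Lower bound from unseen hubs). *For all $N\ge2$ and $\Delta\in[0,1]$,*
$$\mathcal R(k,N,\Delta)\ge\frac\Delta2\,\sup_{0<x<1}\,x\bigl(1-x^{(N-1)/(k+1)}\bigr).$$
*The bound already holds for nearest-template classifiers in the plane. It is at least $\Delta/20$ when $N\ge k$, and it tends to $\Delta/2$ as $N/k\to\infty$.*

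At $\Delta=1$, the limiting bound equals the worst-case error of always answering $1/2$. Without a restriction on the classifier, consistency requires $N=o(k)$. In that range, averaging over $\lfloor k/N\rfloor$ disjoint tasks already succeeds.

The second term is present even without noise. The next statement is a version of the known lower bounds for unseen species (Orlitsky et al., 2016; Polyanskiy and Wu, 2019). We include a proof because we need it for expected accuracy, for a fixed pilot size, and uniformly in $N$.

**Theorem 4** (Lower bound for noiseless models). *For $N\ge k$, every estimator has error at least $c\,k^{-\gamma}(1+\gamma\log k)^{-7}$ on some noiseless model.*

Combining these bounds gives our main result.

**Theorem 5** (Minimax error of accuracy extrapolation). *For all $N\ge k\ge3$ and $\Delta\in[0,1]$,*
$$c\left(\Delta+\frac{k^{-\gamma}}{(1+\gamma\log k)^7}\right)\ \le\ \mathcal R(k,N,\Delta)\ \le\ 2\Delta+C\left(\frac{\log^4k}{k}\right)^{\gamma}.$$

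The logarithmic factors affect neither the threshold for consistency nor the leading term of the required pilot size.

**Corollary 3** (Horizon and pilot size).

*(i) As $k\to\infty$ with $N\ge k$, we have $\mathcal R(k,N,\Delta)\to0$ if and only if $\Delta\to0$ and $N=o(k\log k)$.*

*(ii) Let $N\to\infty$ and $\varepsilon\to0$, with $\log(1/\varepsilon)=o(\log N)$ and $\Delta\le\varepsilon/4$. The smallest $k$ with $\mathcal R(k,N,\Delta)\le\varepsilon$ is*
$$(1+o(1))\,\frac{N\log(1/\varepsilon)}{\log N}.$$

## 4 Related Work

The prediction of unseen species goes back to Good and Toulmin (1956). Orlitsky et al. (2016) and Valiant and Valiant (2016) showed that $k$ samples permit prediction up to order $k\log k$. Polyanskiy and Wu (2019) found the optimal exponent for a fixed extrapolation ratio, and Eriksson (2026) studies observations that contain several dependent species. Proposition 2 adapts the duality and complex-analytic argument of Moitra and Saks (2013), Polyanskiy et al. (2017), and Polyanskiy and Wu (2019). The proof of Theorem 4 combines the type of extremal function used in the last two papers with Poisson mixture priors as in Wu and Yang (2019). We claim no novelty for these two techniques.

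Our closest predecessors are Zheng et al. (2018) and Slavutsky and Benjamini (2021). The regression estimator of the former is unbiased when the distribution function of $1-U$ lies in the span of a chosen basis. The latter train a neural estimator and assess it empirically. Rocher et al. (2025) fit a Pitman–Yor scaling law, and Meivar and Avidan (2026) predict retrieval metrics from a subsample of the gallery. Krichene and Rendle (2020) correct sampled recommendation metrics by reweighting ranks. To our knowledge, no earlier work determines the extrapolation range or the minimax error for general noisy classes.

Hubs are well documented in nearest-neighbor methods (Radovanović et al., 2010) and biometrics (Doddington et al., 1998). Khazem (2026) considers them in distribution-free control of false-accept rates. Proposition 3 relates their prevalence to excess error, and Theorem 5 quantifies their cost for extrapolation.

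Probability level sets are the optimal set-valued classifiers (Sadinle et al., 2019). Zhang and Bates (2026) express Shannon entropy through an integral, over the threshold, of the size and miscoverage of such sets. Theorem 1 uses the same type of level-set decomposition with a different integrand, and turns it into a variance bound.

## 5 Examples

We illustrate the role of excess error in three settings.

**One-shot Gaussian recognition.** Draw a class mean from $\mathcal N(0,I_d)$. Obtain the template $y$ and the test input by adding independent $\mathcal N(0,\sigma^2I_d)$ noise to this mean. Given $y$, the input is an isotropic Gaussian centered at $y/(1+\sigma^2)$. Choosing the nearest shrunken template is therefore a likelihood classifier, and Corollary 1 applies uniformly in $d$ and $\sigma$.

**A rare hub.** Place the templates uniformly on the unit circle. A class with template $y$ produces the input $y/3$ with probability $\Delta$ and the input $y$ otherwise. Now replace a fraction $\rho$ of the population by hubs, whose template and input are both the origin. The nearest-template rule sends every input $y/3$ to a hub whenever one is present. With $\Delta=1$ and $\rho=10^{-4}$, a pilot of $1{,}000$ classes is error-free with probability above $0.9$, yet $A_{20{,}000}<0.14$.

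**Contrastive scores.** A score defines the softmax posterior $q(dy\mid x)\propto e^{s(x,y)}\pi(dy)$ whenever the normalizer is finite. Its excess log loss controls the excess error at every number of classes.

**Proposition 4** (Log loss controls excess error). *Let $\kappa=\mathbb E\,\mathrm{KL}\bigl(P_{Y\mid X}\,\|\,q(\cdot\mid X)\bigr)$. Then $\Delta_M\le\sqrt{2\kappa}$ for all $M\ge2$.*

## 6 Discussion

Accuracy extrapolation has two separate limits. Sampling error restricts a pilot of $k$ classes to a horizon of order $k\log k$, as in the noiseless problem. Unseen hubs add an error proportional to the classifier's excess error. A single estimator based on score comparisons attains both limits, up to logarithmic factors.

**Limitations.** We assume i.i.d. classes and scores that do not change when classes are added, which excludes retraining a shared representation. The excess error cannot be verified from the pilot, although Corollary 2(ii) holds regardless. The constants in the trimmed estimator are chosen for ease of proof and are too conservative for small pilots. We have not evaluated the estimators empirically, and a logarithmic gap remains in Theorem 5.

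## Appendix A: Proofs

We prove the results for likelihood classifiers first, then those for arbitrary scores, and finally the lower bounds. We use three standard facts.

First, if $\Phi$ is a function of independent variables and $\Phi_i$ does not depend on the $i$-th one, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\mathrm{Var}(\Phi)\le\sum_i\mathbb E(\Phi-\Phi_i)^2.\tag{3}$$
Second, for $u\in[0,1]$,
$$0\le e^{-Nu}-(1-u)^N\le Nu^2e^{-Nu}\le\min\{u,\,1/N\}.\tag{4}$$
Third, for every integer $r\ge1$,
$$u\,\mathbb P(\mathrm{Bin}(m,u)<r)\le r/m.\tag{5}$$
This follows by summing $u\,\mathbb P(\mathrm{Bin}(m,u)=j)=\frac{j+1}{m+1}\mathbb P(\mathrm{Bin}(m+1,u)=j+1)$ over $j<r$.

### A.1 Likelihood classifier results

#### A.1.1 Proposition 2: Bias and size of the weights

If $N\le n+1$, the weights $g(j)=\binom{n-j}{N-1}/\binom n{N-1}$ have zero bias and $\|g\|_\infty\le1$, which suffices. Assume now that $N>n+1$.

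*Duality:* Write $b(g)$ as a supremum over signed measures $\sigma$ on $[0,1]$ with $\int d|\sigma|\le1$. This set is convex and weak-\* compact, so Sion's minimax theorem lets us minimize over $g$ first. The inner infimum is $-\infty$ unless
$$\sum_{j=0}^n\Bigl|\int\mathbb P(\mathrm{Bin}(n,u)=j)\,\sigma(du)\Bigr|\le\delta,\tag{6}$$
in which case it equals $\int(1-u)^{N-1}\sigma(du)$. It remains to bound this integral under (6).

*Poisson smoothing:* Fix a complex $\zeta$ with $|1-\zeta|\le1$, and let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(u)$. Then
$$(1-\zeta u)^j=\mathbb E(1-\zeta)^{\xi_1+\dots+\xi_j},$$
which has modulus at most one. For $j\le n$, condition on $\xi_1+\dots+\xi_n$. The conditional expectation does not depend on $u$ and has modulus at most one. Hence (6) gives $|\int(1-\zeta u)^j\sigma(du)|\le\delta$ for all $j\le n$.

Let $t=n-\sqrt{2n\log n}>0$ and $J\sim\mathrm{Poi}(t)$. The Poisson tail bound gives $\mathbb P(J>n)\le e^{-(n-t)^2/(2n)}=1/n\le\delta$. Since $e^{-t\zeta u}=\mathbb E(1-\zeta u)^J$,
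$$\Bigl|\int e^{-t\zeta u}\,\sigma(du)\Bigr|\le2\delta.$$

*Interpolation:* The function $f(w)=\int e^{-tu/w}\sigma(du)$ is analytic and bounded by one on $\mathrm{Re}\,w>0$. It is bounded by $2\delta$ on $\mathrm{Re}\,w\ge1/2$, where $|1-1/w|\le1$. Apply Hadamard's three-lines theorem on the strips $\epsilon\le\mathrm{Re}\,w\le1/2$ and let $\epsilon\to0$. This gives $|f(w)|\le2\delta^{\min\{1,2w\}}$ for real $w>0$. Taking $w=t/N$,
$$\Bigl|\int e^{-Nu}\sigma(du)\Bigr|\le2\,\delta^{\min\{1,2n/N\}}\,\delta^{-(n-t)/n}\le C\delta^{\min\{1,2n/N\}},$$
because $\delta^{-(n-t)/n}\le n^{\sqrt{2\log n/n}}\le C$. By (4) and $u(1-u)^{N-1}\le1/N$, we have $|(1-u)^{N-1}-e^{-Nu}|\le1/N\le\delta$. The stated bound follows.

*Computation:* The function inside the supremum defining $b(g)$ is $(2n\|g\|_\infty+N)$-Lipschitz. Restricting $u$ to a grid of spacing $\delta/(2n+N)$ gives a linear program and changes the objective by at most $\delta\|g\|_\infty+\delta$. Its solution satisfies the same bound with a larger constant. ∎

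#### A.1.2 Theorem 1: Integral representation of rank statistics

Condition on $Y_1,\dots,Y_k$, whose tags are almost surely distinct. Let $r_i(x)$ be the number of classes ranked above $Y_i$ at $x$. The members of $\Gamma_\lambda(x)$ have exactly the ranks $0,\dots,|\Gamma_\lambda(x)|-1$. Since $p(x\mid Y_i)=\int_0^\infty\mathbf 1\{i\in\Gamma_\lambda(x)\}\,d\lambda$,
$$\sum_i g(r_i(x))\,p(x\mid Y_i)=\int_0^\infty\sum_{i\in\Gamma_\lambda(x)}g(r_i(x))\,d\lambda=\int_0^\infty G(|\Gamma_\lambda(x)|)\,d\lambda.$$
Integrating over $x$ proves (2). The integrals converge absolutely, since $|G(j)|\le j\|g\|_\infty$ and $\iint|\Gamma_\lambda(x)|\,\mu(dx)\,d\lambda=k$.

Let $\Phi$ be the right-hand side of (2), and let $\Phi_i$ be the same expression with $i$ deleted from every set. Then,
$$|\Phi-\Phi_i|\le\frac{\|g\|_\infty}k\int_0^\infty\!\!\int\mathbf 1\{p(x\mid Y_i)\ge\lambda\}\,\mu(dx)\,d\lambda=\frac{\|g\|_\infty}k.$$
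By (3), $\mathrm{Var}(\Phi)\le\|g\|_\infty^2/k$. Given the classes, the ranks $R_i=r_i(X_i)$ are independent, so the conditional variance of $\hat A_g$ is also at most $\|g\|_\infty^2/k$. The law of total variance gives the result. ∎

#### A.1.3 Corollary 1: Extrapolation for likelihood classifiers

Given $Z_i$, the rank $R_i$ has law $\mathrm{Bin}(k-1,U(Z_i))$. Propositions 1 and 2 and Theorem 1 give
$$\mathbb E|\hat A_g-A_N|\le b(g)+\sqrt{2/k}\,\|g\|_\infty\le Ck^{-\gamma(1-1/k)}\le Ck^{-\gamma}.\qquad∎$$

### A.2 Arbitrary score results

For a measurable set of classes $D$, let $U_D(z)=\int_{\mathcal Y\setminus D}W(z,y')\,\pi(dy')$.

**Lemma 1** (Accuracy after removing classes). *For every $D$ and $M\ge2$,*
$$\mathbb E[(1-U_D(Z))^{M-1}]\le A_M^*+\pi(D).$$

*Proof.* Consider the rule that returns the highest-scoring class outside $D$, if there is one. Its accuracy is at least $\mathbb E[\mathbf 1\{Y\notin D\}(1-U_D(Z))^{M-1}]$ and at most $A_M^*$. Dropping the indicator adds at most $\pi(D)$. ∎

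#### A.2.1 Proposition 3: Excess error controls hubs

Let $D=\{y:h_a(y)>4/a\}$. We always have $U_D\le U$. When $U\le1/(2a)$, convexity and Bernoulli's inequality give
$$(1-U_D)^a-(1-U)^a\ge a(1-U)^{a-1}(U-U_D)\ge\frac a2(U-U_D).$$
Taking expectations and using Fubini's theorem,
$$\mathbb E[(1-U_D(Z))^a]\ge A_{a+1}+\frac a2\int_Dh_a\,d\pi\ge A_{a+1}+2\pi(D).$$
By Lemma 1, the left-hand side is at most $A_{a+1}^*+\pi(D)$. Hence $\pi(D)\le\Delta_{a+1}$. ∎

#### A.2.2 Theorem 2: Two-sided bound for arbitrary scores

If $H\ell^3>k$, then $\varepsilon_H\ge1$ and the claim is trivial. Otherwise $k\ge700\ell^4$, which implies
$$\ell\ge10,\qquad m\ge k/(2\ell)\ge16\ell,\qquad n\ge k(1-3/\ell),\qquad 1/n\le k^{-1/2}\le\delta\le1.$$
Let $\mathcal F_1$ be generated by block $\mathcal I_1$, and $\mathcal F_2$ by blocks $\mathcal I_1$ and $\mathcal I_2$. Define
$$h(y)=\mathbb E[\phi(Z)W(Z,y)\mid\mathcal F_1],\qquad T=\mathbb E[\phi(Z)(1-U_B(Z))^{N-1}\mid\mathcal F_2].$$
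We show that $\tilde A_H$ is close to $T$, and then compare $T$ with $A_N$ and $A_N^*$.

**Lemma 2** (Effect of trimming). *We have*
$$\mathbb E\int_{\mathcal Y\setminus B}h^2\,d\pi\le\frac{2H\ell}{m^2},\qquad \mathbb E\,\pi(B)\le\min\Bigl\{\frac{2\ell}H,\ \max_{2\le M\le k}\Delta_M+\frac2{k^2}\Bigr\}.$$

*Proof.* Given $Z$, the count defining $\phi(Z)$ has law $\mathrm{Bin}(m,U(Z))$. By (5),
$$\mathbb E\int h\,d\pi=\mathbb E[\phi(Z)U(Z)]\le\frac{\ell+1}m\le\frac{2\ell}m.\tag{7}$$
Given $\mathcal F_1$, the count that decides whether $y\in B$ has law $\mathrm{Bin}(m,h(y))$. By (5) and Markov's inequality, respectively,
$$h(y)^2\,\mathbb P(y\notin B\mid\mathcal F_1)\le\frac Hm\,h(y),\qquad\mathbb P(y\in B\mid\mathcal F_1)\le\frac mH\,h(y).$$
Integrating and using (7) gives the first claim and $\mathbb E\,\pi(B)\le2\ell/H$.

For the remaining bound, let $a=\lfloor m/(16\ell)\rfloor$, so that $a\ge m/(32\ell)$ and $2\le a+1\le k$. If $U(z)>1/(2a)$, the count defining $\phi(z)$ has mean at least $8\ell$. The Chernoff bound gives $\mathbb P(\phi(z)=1)\le e^{-49\ell/16}\le k^{-3}$. Thus, outside an event of probability $k^{-2}$,
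$$\phi(Z_i)\le\mathbf 1\{U(Z_i)\le1/(2a)\}\qquad\text{for all }i\in\mathcal I_2.$$
In that case, every $y\in B$ satisfies
$$S(y):=\sum_{i\in\mathcal I_2}W(Z_i,y)\,\mathbf 1\{U(Z_i)\le1/(2a)\}\ge H.$$
Unconditionally, $S(y)\sim\mathrm{Bin}(m,h_a(y))$. If $h_a(y)\le4/a$, its mean is at most $128\ell$, so
$$\mathbb P(S(y)\ge H)\le(128e\ell/H)^H\le2^{-H}\le k^{-2}.$$
The other classes have mass at most $\Delta_{a+1}$ by Proposition 3. Therefore $\mathbb E\,\pi(B)\le\Delta_{a+1}+2k^{-2}$. ∎

*Estimation error:* Let $R(z)=\sum_{j\in\mathcal I_4}\mathbf 1\{Y_j\notin B\}W(z,Y_j)$. Given $\mathcal F_2$, it has law $\mathrm{Bin}(n,U_B(z))$. Hence $|\mathbb E[\tilde A_H\mid\mathcal F_2]-T|\le b(g)$.

Given $\mathcal F_2$ and block $\mathcal I_4$, the estimator averages $m$ independent terms, so its variance is at most $\|g\|_\infty^2/m$. Its conditional mean is $\Phi=\mathbb E_Z[\phi(Z)g(R(Z))]$. Deleting class $j$ from the count $R$ changes $\Phi$ by at most $2\|g\|_\infty h(Y_j)\mathbf 1\{Y_j\notin B\}$. Applying (3) conditionally on $\mathcal F_2$, followed by Lemma 2,
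$$\mathbb E\,\mathrm{Var}(\tilde A_H\mid\mathcal F_2)\le\|g\|_\infty^2\Bigl(\frac1m+\frac{8nH\ell}{m^2}\Bigr)\le34\,\delta^2\|g\|_\infty^2.$$
Proposition 2 now yields
$$\mathbb E|\tilde A_H-T|\le b(g)+6\delta\|g\|_\infty\le C\delta^{2\gamma(1-3/\ell)}\le C\varepsilon_H.\tag{8}$$
The last step uses $\delta^{2\gamma}=\varepsilon_H$ and $\delta^{-6\gamma/\ell}\le k^{3/(2\ell)}\le e^{3/2}$.

*Lower bound:* Since $U_B\le U$,
$$(A_N-T)_+\le\mathbb E[(1-\phi(Z))(1-U(Z))^{N-1}\mid\mathcal F_2].$$
For every $u\in[0,1]$,
$$\mathbb P(\mathrm{Bin}(m,u)>\ell)\,(1-u)^{N-1}\le\frac{(mu)^{\ell+1}}{(\ell+1)!}\,e^{-(N-1)u}\le\Bigl(\frac m{N-1}\Bigr)^{\ell+1}\le\frac1k,$$
because $m/(N-1)\le1/e$. Thus $\mathbb E(A_N-T)_+\le1/k\le\varepsilon_H$. Together with (8), this proves the first inequality.

*Upper bound:* Applying Lemma 1 conditionally on $\mathcal F_2$ gives $T\le A_N^*+\pi(B)$. Lemma 2 and (8) then prove the second inequality. ∎

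#### A.2.3 Corollary 2: Extrapolation for arbitrary scores

For (i), apply Theorem 2 to
$$|\tilde A_H-A_N|\le(A_N-\tilde A_H)_++(\tilde A_H-A_N^*)_++\Delta_N.$$
For (ii), if $\eta>1$ then $\tilde A_H=1/2$ and the claim is trivial. Otherwise $700\ell/\eta\le H\le1400\ell/\eta$. Hence $2\ell/H\le\eta$ and $\varepsilon_H\le C(\ell^4/(k\eta))^\gamma=C\eta$, and Theorem 2 gives the claim. ∎

#### A.2.4 Proposition 4: Log loss controls excess error

An $M$-class task can be generated by drawing $(X,Y)$ and inserting $Y$ at a uniform position $I$ among $M-1$ independent draws from $\pi$. Consider a second experiment that instead draws $Y$ from $q(\cdot\mid X)$, with the same marginal law of $X$. By Pinsker's inequality, the two experiments are within $\sqrt{\kappa/2}$ in total variation.

In the second experiment, the posterior probability of $I=i$ is proportional to $e^{s(X,Y_i)}$, so the classifier is optimal. In the first, no rule can therefore exceed its accuracy by more than $2\sqrt{\kappa/2}$. ∎

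### A.3 Lower bounds and minimax results

#### A.3.1 Theorem 3: Lower bound from unseen hubs

Use the rare hub model of Section 5 with hub fraction $\rho\in[0,1)$. Almost surely, a nonzero input determines its class. The nearest-template rule errs on such an input exactly when it has norm $1/3$ and a hub is present. On the zero input, the rule selects a hub, which is optimal. Hence
$$\Delta_M=\Delta(1-\rho)\bigl(1-(1-\rho)^{M-1}\bigr)\le\Delta,$$
and the model belongs to $\mathcal P(N,\Delta)$.

For $\rho=0$, the accuracy is one. For $\rho>0$, it is at most $1-\Delta_N$, and the law of the pilot dominates $(1-\rho)^k$ times its law under $\rho=0$. By the triangle inequality, the errors of any estimator in these two models sum to at least $(1-\rho)^k\Delta_N$. Substituting $x=(1-\rho)^{k+1}$ gives the bound.

When $N\ge k$, the exponent $(N-1)/(k+1)$ is at least $1/2$, and $x=1/2$ gives at least $\Delta/20$. When $N/k\to\infty$, the expression tends to $\Delta x/2$ for each fixed $x<1$. ∎

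#### A.3.2 Theorem 4: Lower bound for noiseless models

We construct two priors on $\pi$ whose pilots are hard to distinguish but whose accuracies differ. Define
$$F(\zeta)=\frac{\zeta^8}{(1+\zeta)^{10}}\,e^{-1/\zeta},\qquad \omega(v)=\frac{3}{(1+v)^{4}}.$$
The function $\omega$ is a convex probability density on $[0,\infty)$, with mean $1/2$ and second moment $1$. Direct differentiation shows that, for $\mathrm{Re}\,\zeta>0$ and $0\le j\le4$,
$$|F^{(j)}(\zeta)|\le C\,|e^{-1/\zeta}|\,\min\{|\zeta|^{8-2j},\,|\zeta|^{-2}\}.\tag{9}$$

**Lemma 3** (Perturbation of the prior). *There is a real function $\psi$ on $[0,\infty)$ with $|\psi|\le C\omega$ and $\int_0^\infty e^{-\zeta v}\psi(v)\,dv=F(\zeta)$ for $\mathrm{Re}\,\zeta>0$. Moreover, $\int\psi(v)\,dv=\int v\psi(v)\,dv=0$.*

*Proof.* For $v\in\mathbb R$ and $x>0$, set
$$\psi(v)=\frac1{2\pi}\int_{\mathbb R}F(x+i\xi)\,e^{(x+i\xi)v}\,d\xi.$$
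This is real by conjugate symmetry, and independent of $x$ by (9) and Cauchy's theorem. Using (9) directly and after four integrations by parts gives $(1+v^4)|\psi(v)|\le Ce^{xv}$, uniformly in $x$. Letting $x\to\infty$ shows that $\psi$ vanishes for $v<0$. Letting $x\to0$ gives $|\psi|\le C\omega$. Fourier inversion gives the Laplace transform. The two moments vanish because $F(\zeta)$ and $F'(\zeta)$ tend to zero as $\zeta\downarrow0$. ∎

Fix an estimator, and let $\mathcal E$ be its worst-case error over noiseless models.

*A parametric bound:* Put mass $q$ on one integer and spread mass $1-q$ evenly over $J$ others. As $J\to\infty$, (1) tends to $1-q+(1-(1-q)^N)/N$, whose derivative is at most $-1/2$ for $q\ge1/2$. Compare $q=1/2$ with $q=1/2+1/(4\sqrt k)$. The two pilot laws have KL divergence at most $1/4$, and hence total variation at most $1/2$. Le Cam's two-point bound gives
$$\mathcal E\ge\frac1{32\sqrt k}.\tag{10}$$
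This proves the theorem when $N\le2k$ or $k$ is bounded. From now on, $N>2k$ and $k$ exceeds a large universal constant.

*The priors:* Let $\beta=\log k+N/k\ge2$ and $L=1+\gamma\log k=\beta k/N$. Fix a small universal $c_0>0$ with $c_0|\psi|\le\omega/2$, and define
$$\nu_\pm(v)=\beta^{-1}\omega(v)+(\beta-1)\,\omega(\beta v)\pm c_0\beta\,\psi(\beta v).$$
These are probability densities with $\nu_\pm\ge\omega/\beta$. They share a mean $\bar v\in[3/(4\beta),1/\beta]$, and their second moments are at most $2/\beta$. Let $J=\lceil(k+k^{2/3})/\bar v\rceil$ and $t=J\bar v$. Then
$$k\beta\le J\le4k\beta,\qquad k+k^{2/3}\le t\le k+k^{2/3}+1.$$
Draw $v_1,\dots,v_J$ i.i.d. from $\nu_\pm$. Set $V=\sum_yv_y$ and $\pi_y=v_y/V$, so that $\mathbb EV=t$ and $\mathrm{Var}(V)\le8k$.

*Separation of the accuracies:* Let $Q=N^{-1}\sum_y(1-e^{-Nv_y/t})$, with means $Q_\pm$ under the two priors. The map $u\mapsto(1-e^{-Nu})/N$ is 1-Lipschitz. Thus (1) and (4) give $|A_N-Q|\le1/N+|1-V/t|$, and also $\mathrm{Var}(Q)\le8/k$. Hence
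$$\mathbb E_\pm|A_N-Q_\pm|\le C/\sqrt k.\tag{11}$$
Let $\theta=\beta t/N=Lt/k$, so that $L\le\theta\le L+C$. By Lemma 3,
$$d:=|Q_+-Q_-|=\frac{2c_0J}N\,F(1/\theta)\ge2c_0L\cdot2^{-10}\theta^{-8}e^{-\theta}\ge c\,c_0L^{-7}k^{-\gamma}.\tag{12}$$

*Closeness of the observations:* Given the $v_y$, draw independent counts with laws $\mathrm{Poi}(v_y)$. Marginally, these counts are i.i.d. with some mass function $f_\pm$. Jensen's inequality under the Gamma$(j+1,1)$ density gives
$$f_\pm(j)\ge\frac1\beta\int_0^\infty\frac{e^{-v}v^j}{j!}\,\omega(v)\,dv\ge\frac{\omega(j+1)}\beta=\frac3{\beta(j+2)^4}.$$
By Lemma 3, $f_+(j)-f_-(j)=2c_0\alpha_j$, where $\sum_j\alpha_jw^j=F((1-w)/\beta)$ for $|w|<1$.

On this disc, $\zeta=(1-w)/\beta$ satisfies $|\zeta|\le2/\beta$ and $\mathrm{Re}(1/\zeta)\ge\beta/2$. By (9), the power series and its first two derivatives are bounded by $C\beta^{-6}e^{-\beta/2}$. Parseval's identity then gives $\sum_j(j+2)^4\alpha_j^2\le C\beta^{-12}e^{-\beta}$. Since $e^{-\beta}\le1/k$,
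$$J\,\chi^2(f_+\,\|\,f_-)\le Cc_0^2\,k\,\beta^{-10}e^{-\beta}\le Cc_0^2.$$
The left-hand side bounds the KL divergence between the two laws of the count vector. For small enough $c_0$, Pinsker's inequality bounds their total variation by $1/2$.

*Reduction to testing:* The total count has mean $t$ and variance at most $t+8k$. By Chebyshev's inequality, it is below $k$ with probability at most $Ck^{-1/3}$. Otherwise, order the counted integers uniformly at random, keep the first $k$, and attach independent tags. Given the $v_y$ and the total count, this is a pilot from $\pi$.

Apply the estimator to this pilot, and select the prior whose $Q_\pm$ is nearer to the estimate. By (11) and Markov's inequality, this test errs under either prior with probability at most
$$Ck^{-1/3}+\frac{2(\mathcal E+C/\sqrt k)}d.$$
The two error probabilities sum to at least $1/2$. For large $k$, it follows that $\mathcal E+C/\sqrt k\ge d/16$. By (10), the left-hand side is at most $C\mathcal E$, and (12) gives the theorem. ∎

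#### A.3.3 Theorem 5: Minimax error of accuracy extrapolation

The upper bound is Corollary 2(i), since $\ell\le2\log k$. Noiseless models belong to $\mathcal P(N,\Delta)$ for every $\Delta$, so Theorems 3 and 4 both bound $\mathcal R(k,N,\Delta)$ from below. Averaging these two bounds gives the result. ∎

#### A.3.4 Corollary 3: Horizon and pilot size

Let $x=\gamma\log k$. The lower bound in Theorem 5 is $c(\Delta+e^{-x}(1+x)^{-7})$. As $k\to\infty$, the upper bound is $2\Delta+Ce^{-(1-o(1))x}$. Both vanish exactly when $\Delta\to0$ and $x\to\infty$. The latter condition is equivalent to $N=o(k\log k)$, which proves (i).

For (ii), let $k_*=N\log(1/\varepsilon)/\log N$. Then $k_*=o(N)$ and $\log k_*\sim\log N$. Fix $\tau\in(0,1)$.

If $k=\lceil(1+\tau)k_*\rceil$, then $x\sim(1+\tau)\log(1/\varepsilon)$. The upper bound is at most $\varepsilon/2+C\varepsilon^{1+\tau-o(1)}$, which is eventually below $\varepsilon$.

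If $k\le(1-\tau)k_*$, then $x\le(1-\tau)\log(1/\varepsilon)$. The lower bound is at least $c\,\varepsilon^{1-\tau}/\log^7(e/\varepsilon)$, which eventually exceeds $\varepsilon$. Letting $\tau\to0$ proves (ii). ∎
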